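# Exact Constants for the Prokhorov Distance and the Gaussian Isoperimetric Ratio in the Critical Case Beyond the Plane

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $Z_n$ be the Gaussian field on the flat torus $\mathbb T^d$ with spectrum $|k|^{2-d}$, cut off at frequency $n$. For $d=2$, the largest ratio of $\int_AZ_n$ to the perimeter of $A$ is the quantity behind the Leighton–Shor theorem. We find its asymptotics, with an explicit constant, for every $d\ge3$. The order is $\sqrt{\log n\log\log n}$ for $d=3$ and $\sqrt{\log n}$ for $d\ge4$. We deduce the exact asymptotics, in probability, of the Prokhorov distance between the uniform distribution and the empirical measure of Brownian motion on $\mathbb T^4$, and of the Cauchy process on $\mathbb T^3$.

## 1. Introduction

Let $P$ be the uniform distribution on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and write $|A|=P(A)$. Distances and the perimeter $s(A)$ are Euclidean. The Prokhorov distance is
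$$\rho(\mu,P)=\inf\{\varepsilon>0:\ P(A)\le\mu(A^\varepsilon)+\varepsilon\ \text{ for all Borel sets }A\},$$
where $A^\varepsilon$ is the open $\varepsilon$-neighbourhood of $A$. For a function $g$ of mean zero, put
$$\|g\|_*=\sup_A\frac1{s(A)}\int_Ag .$$

Massart (1988) estimated the Prokhorov distance for a uniform sample in a cube by reducing it to a ratio of this kind, with $g$ a discretized white noise. He identified $d=2$ as the critical case, asked for the exact speed of convergence, and extended his upper bound to weakly dependent observations. The following has been learned since.

*For independent observations*

In the plane, a sample of size $n$ gives the order $n^{-1/2}(\log n)^{3/4}$ (Leighton and Shor (1989), Yukich (1989)). The same Gaussian ratio governs the planar random field Ising model (Ding and Wirth (2023)). Cheng, Otto and Palmieri (2026) proved that the normalized ratio converges, and Cheng, Otto, Palmieri and Wachtel (2026) transferred this to min-max matching. Their constant is expressed through another limit, due to Otto, Palmieri and Wagner (2025), and is not explicit. For $d\ge3$ the order is $(\log n/n)^{1/d}$ (Shor and Yukich (1991)), and it is dictated by the smallest scale.

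*For dependent observations*

The critical case is the one where the noise in a ball is proportional to the perimeter of the ball, so that all scales contribute. In dimension $d$ this means the spectrum $|k|^{2-d}$. It occurs for the empirical measure
$$P_T=\frac1T\int_0^T\delta_{x_t}\,dt$$
when $(x_t)$ is Brownian motion on $\mathbb T^4$, or the Cauchy process on $\mathbb T^3$. In the Brownian case, the quadratic Wasserstein distance satisfies $EW_2^2(P_T,P)\sim\log T/(8\pi^2T)$ (Trevisan, Wang and Zhu (2024)).

The corresponding Gaussian field is
$$Z_n(x)=\sum_{k\in2\pi\mathbb Z^d,\ 0<|k|\le n}|k|^{1-d/2}\,\xi_k\,e^{ik\cdot x}.$$
Here the $\xi_k$ are standard complex Gaussian variables, with $E|\xi_k|^2=1$, independent apart from $\xi_{-k}=\bar\xi_k$. This is truncated white noise for $d=2$, and the truncated free field for $d=4$. The $L^2$ and $L^\infty$ norms of $\nabla\Delta^{-1}Z_n$ place $\|Z_n\|_*$ between the orders $\sqrt{\log n}$ and $\log n$. We know of no published determination of its order for $d\ge3$.

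### Statement of the results

Put
$$v_d=\frac{|S^{d-1}|}{(2\pi)^d},\qquad \gamma=\frac{\log\log n}{4\pi^2}\quad\text{if }d=3,\qquad \gamma=\frac{d-2}{d-3}\,v_d\quad\text{if }d\ge4 .$$

**Theorem 1** *(The Gaussian problem). For every $d\ge3$,*
$$\frac{\|Z_n\|_*}{\sqrt{\gamma\log n}}\longrightarrow1\qquad(n\to\infty)$$
*in probability and in mean.*

**Theorem 2** *(The Prokhorov distance). For any initial law, the following limits hold in probability as $T\to\infty$.*

(a) *If $(x_t)$ is Brownian motion on $\mathbb T^4$, with generator $\Delta$, then*
$$\sqrt{\frac T{\log T}}\ \rho(P_T,P)\longrightarrow\frac1{2\pi}.$$

(b) *If $(x_t)$ is the Cauchy process on $\mathbb T^3$, with generator $-(-\Delta)^{1/2}$, then*
$$\sqrt{\frac T{\log T\,\log\log T}}\ \rho(P_T,P)\longrightarrow\frac1{2\pi}.$$

### Comments

In case (a), $\rho$ is asymptotically $\sqrt2$ times $(EW_2^2)^{1/2}$. By Dembo, Peres and Rosen (2003), the radius of the largest ball missed by the path is larger than $\rho$ by another factor $\sqrt2$. Such holes hide the constant of Theorem 1 from the $\infty$-Wasserstein distance. The Prokhorov distance reveals it, because a small mass may be discarded.

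Here is the idea of the proof. By duality, $\|Z_n\|_*$ is the least supremum norm of a vector field $Y$ with $\operatorname{div}Y=Z_n$. We build $Y$ from large scales to small ones, and take each increment orthogonal to the field already built. Squared lengths then add. Transport inside the hyperplanes orthogonal to $e$ costs $|k'|^{-2}$ at frequency $k$, where $k'$ is the projection of $k$ on $e^\perp$. The spherical mean of $|k|^2/|k'|^2$ is $(d-2)/(d-3)$. For $d=3$ it diverges logarithmically, and the divergence is cut at angles of about $(\log n)^{-1/2}$. Exceptional small droplets compete with this mechanism. They cost $v_d\,d/(d-1)$ per unit of $\log n$, which is less than $\gamma$ in every dimension.

A recursion over scales for the ratio is used in the plane by Cheng, Otto and Palmieri (2026). Armegioiu, Goldman, Grotto and Trevisan (2026) treat the divergence-free part of each new scale as a control, for planar matching with finite power costs. Orthogonal increments are an old device in balancing games (Spencer (1977)). For the passage between transport and bounded vector fields, see Sodin and Tsirelson (2008).

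Part A proves Theorem 1 and Part B proves Theorem 2.

## 2. Blocks of Frequencies

The coarea formula and the Hahn–Banach theorem give
$$\|g\|_*=\sup\Big\{\int gf:\ \|\nabla f\|_1\le1\Big\}=\min\{\|Y\|_\infty:\ \operatorname{div}Y=g\}.\tag{2.1}$$
This norm is translation invariant, so convolution with a probability measure does not increase it.

We set
$$N=\log n,\qquad\Lambda=\log N,\qquad G=N^{100d},\qquad\theta=N^{-1/2}\Lambda^{20}.$$
We fix $\delta\in(0,1)$ and an integer $m\ge4$. Constants $c,C$ may depend on $d,\delta,m$. "W.h.p." means with probability tending to one. Such statements, and all terms $o(\cdot)$, are uniform in the remaining parameters.

**Definition.** Let $G\le K\le n$ and $G\le K'/K\le G^m$. The *block* $(K,K']$ is the field
$$\eta=\sum_{K<|k|\le K'}|k|^{1-d/2}\xi_ke^{ik\cdot x},$$
and its *cost* is $b=\gamma\log(K'/K)$.

Thus $b\asymp\Lambda$ if $d\ge4$, and $b\asymp\Lambda^2$ if $d=3$.

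For a unit vector $e$, the symbols $k',\nabla',\Delta'$ refer to the hyperplane $e^\perp$. Write $\eta=\eta^e+\zeta^e$, where $\eta^e$ retains the frequencies with $|k'|\ge\theta|k|$. Put
$$h=(\Delta')^{-1}\eta^e,\qquad V=\nabla'h .$$
Then $V\perp e$ and $\operatorname{div}V=\eta^e$. Let $\nu(k)=|k|^{2-d}|k'|^{-2}$ on the spectrum of $\eta^e$, and $\nu(k)=0$ elsewhere. We have
$$E|V(x)|^2=\sum_k\nu(k)=(1+o(1))\,b.\tag{2.2}$$
Indeed, since $\theta K\to\infty$, the sum is equivalent to $(2\pi)^{-d}$ times the corresponding integral. This equals $v_d\log(K'/K)$ times the mean of $|\omega'|^{-2}\mathbb 1_{\{|\omega'|\ge\theta\}}$ over $S^{d-1}$. That mean tends to $(d-2)/(d-3)$ if $d\ge4$. If $d=3$ it is equivalent to $\log(1/\theta)\sim\Lambda/2$, and $v_3=1/(2\pi^2)$.

We use Gaussian concentration, Gaussian isoperimetry and hypercontractivity in their usual forms (Ledoux and Talagrand (1991)).

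**Lemma 1.** *Let $F$ be a stationary trigonometric polynomial on $\mathbb R^d$, with frequencies of length at most $K$. Suppose its values are polynomials of degree at most $q\le2$ in Gaussian variables, and $E|F(0)|^2\le v^2$. For any ball $B$ of radius $R$ and any $t\ge1$,*
$$\Pr\Big(\sup_B|F|>Cv\,\big(t+\log(2+RK)\big)^{q/2}\Big)\le e^{-t}.$$

*Proof of Lemma 1.* Stationarity gives $E|\nabla F|^2\le K^2v^2$. Cover $B$ by balls of radius $1/K$, and use the embedding $W^{1,d+1}\subset L^\infty$ on each. With hypercontractivity, this gives
$$E\sup_B|F|^p\le(2+RK)^d(Cp^{q/2}v)^p\qquad(p\ge d+1).$$
Apply Markov's inequality with $p=(d+1)(t+\log(2+RK))$. □

# A. The Gaussian Problem

## 3. A Lower Bound

Let $H_r$ be the heat operator with multiplier $e^{-r^2|k|^2}$. The next statement allows an error $\beta$, which in Part B will be the discarded mass.

**Proposition 1.** *W.h.p. the following holds. Let $Y$ be a vector measure, and let $\beta$ be a signed measure of total variation at most $N$. Suppose that $\operatorname{div}Y+\beta$ and $Z_n$ have the same Fourier coefficients for $|k|\le n$. Then*
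$$\|H_{1/n}Y\|_\infty^2\ge(1-3/m)\,\gamma N .$$

With $\beta=0$ and $m$ large, this and (2.1) give the lower bound in Theorem 1.

*Proof of Proposition 1.* Let $r_j=G^{-mj}$, and let $J$ be the last index with $r_J\ge G/n$. For $1\le j<J$, consider the block with $K=G/r_j$ and $K'=1/(Gr_{j+1})$. These blocks have the same cost $b$, and $Jb\sim(1-2/m)\gamma N$.

Let $w$ be the heat kernel with $w*H_{r_{j+1}}=H_{r_j}$, and write $\langle F\rangle=(w*F)(x)$. Note that $\|\nabla w\|_1\le C/r_j$ and $\|w\|_2^2\le Cr_j^{-d}$.

*The good event.* We claim that w.h.p., for all $j$, all $e$ in a fixed $N^{-2}$-net of the sphere, and all $x$,
$$\|h\|_\infty\le N^2r_j/G,\qquad\|\nabla h\|_\infty\le N^2,\tag{3.1}$$
$$\langle|\nabla'h|^2\rangle=(1+o(1))b,\qquad-\langle h\,H_{r_{j+1}}Z_n\rangle=(1+o(1))b,\tag{3.2}$$
$$\big\langle(|\partial_eh|-\sqrt N\Lambda^{-2})_+\big\rangle\le1/N.\tag{3.3}$$

The bounds (3.1) follow from Lemma 1 with $t=N$, because $Eh^2\le Cb(\theta K)^{-2}$ and $E|\nabla h|^2\le Cb\theta^{-2}$.

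The two variables in (3.2) have the stated means, by (2.2). If $F_1,F_2$ are jointly stationary Gaussian fields with spectral masses $S_1,S_2$, Wick's formula gives
$$\operatorname{Var}\langle F_1F_2\rangle\le2\sum_{p,q}|\hat w(p+q)|^2S_1(p)S_2(q).$$
We have $\nu(p)\le\theta^{-2}|p|^{-d}$, and the spectral mass of $h$ is at most $\nu(p)(\theta|p|)^{-2}$. Moreover,
$$\sum_{q\ne0}|\hat w(p+q)|^2|q|^{2-d}\le Cr_j^{-d}|p|^{2-d}\qquad(|p|\ge1/r_j).$$
So both variances are at most $Cb\theta^{-2}G^{-d}$. By hypercontractivity, a deviation larger than $1$ has probability at most $e^{-N^2}$.

The standard deviation of $\partial_eh$ is at most $C\sqrt N\Lambda^{-19}$, so the variable in (3.3) has mean $o(1/N)$. As a function of $(\xi_k)$, it has Lipschitz constant at most $C\|w\|_2\theta^{-2}K^{-d/2}\le C\theta^{-2}G^{-d/2}$. Hence (3.3) fails at a given $x$ with probability at most $e^{-N^2}$.

When (3.1) holds and $\max_{|k|\le n}|\xi_k|\le n$, all these averages are $n^C$-Lipschitz in $x$. A union bound over a grid of polynomial size in $n$ proves the claim.

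*The recursion.* We work on the good event, and may assume $\|H_{1/n}Y\|_\infty^2\le\gamma N$. Put
$$Y_j=H_{r_j}Y,\qquad\beta_j=H_{r_j}|\beta|,\qquad\sigma_j=\max_x\big(|Y_j|-r_j\beta_j\big),\qquad\tau_j=\sigma_j+\sqrt N/\Lambda .$$
Then $-Nr_j\le\sigma_j\le\|H_{1/n}Y\|_\infty$. Since $r_{j+1}\ge G/n$, the frequencies above $n$ are negligible:
$$\operatorname{div}Y_{j+1}=H_{r_{j+1}}Z_n-H_{r_{j+1}}\beta+O(1/n).$$

Let $x$ attain $\sigma_j$, and choose $e$ in the net with $Y_j(x)\cdot e\ge|Y_j(x)|-1/N$. Put $\tau=\tau_{j+1}$ and $\Phi=e+\nabla h/\tau$. Integration by parts, (3.1) and (3.2) give
$$\langle Y_{j+1}\cdot\Phi\rangle\ge|Y_j(x)|+(1-o(1))\frac b\tau-\frac12r_j\beta_j(x).\tag{3.4}$$

For $p=p'+p_ee$ and $0<\epsilon<1$, we have
$$1+p_e\le|e+p|\le1+p_e+\frac{|p'|^2}{2(1-\epsilon)}+2(|p_e|-\epsilon)_+ .$$
This is clear when $|p_e|\le\epsilon$, and it extends because $|e+p|-p_e$ is $2$-Lipschitz in $p_e$. Take $\epsilon=2/\Lambda$. By (3.2), (3.3) and $|\langle\partial_eh\rangle|\le CN^2/G$,
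$$\big|\langle|\Phi|\rangle-1\big|\le(1+o(1))\frac b{2\tau^2}.$$
Now $|Y_{j+1}|\le\sigma_{j+1}+r_{j+1}\beta_{j+1}$, with $|\sigma_{j+1}|\le\tau$ and $r_{j+1}\|\Phi\|_\infty\le r_j/2$. Therefore
$$\langle Y_{j+1}\cdot\Phi\rangle\le\sigma_{j+1}+(1+o(1))\frac b{2\tau}+\frac12r_j\beta_j(x).$$

Comparison with (3.4) yields $\tau_j\le\tau_{j+1}-(1-o(1))b/(2\tau_{j+1})$. Hence $\tau_{j+1}^2\ge\tau_j^2+(1-o(1))b$. Sum over $j$, and use $\tau_J\le\|H_{1/n}Y\|_\infty+\sqrt N/\Lambda$. □

## 4. Absorbing One Block on a Typical Ball

Here $\eta$ is a block $(K,K']$, $e$ is a unit vector, and $B$ is a ball of radius $R=G^{1/2}/K$. We assume
$$\sqrt N/\Lambda\le\sigma\le\sqrt N\Lambda.\tag{4.1}$$
Since $\log(RK')=O(\Lambda)$, Lemma 1 costs only powers of $\Lambda$ on $B$. The divergence of a matrix field is taken row by row.

**Proposition 2.** *W.h.p. there is a smooth matrix field $\Theta$ such that $W=\operatorname{div}\Theta$ satisfies, on $B$,*
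$$\operatorname{div}W=\eta,\qquad|\Theta|\le\frac NK,\qquad|\sigma e+W|\le\sigma+(1+\delta)\frac b{2\sigma}.$$

Put $\sigma_2=\sigma\Lambda^{-1/4}$ and $\sigma_1=\sigma-\sigma_2$. The proposition follows by adding the fields of the next two lemmas.

**Lemma 2.** *W.h.p. there is $W=\operatorname{div}\Theta$ with $\operatorname{div}W=\eta^e$, $|\Theta|=o(N/K)$ and $|\sigma_1e+W|^2=\sigma_1^2+(1+o(1))b$ on $B$.*

*Proof of Lemma 2.* We have $|\sigma_1e+V|^2=\sigma_1^2+|V|^2$. We remove the fluctuation $F=|V|^2-E|V|^2$ by a divergence-free correction. Wick's formula gives
$$E|\hat F(k)|^2\le2\sum_{p+q=k}\nu(p)\nu(q),\qquad EF^2\le Cb^2 .$$
Let $t=\theta\Lambda^{-10}$. Write $F=F_1+F_2$, where $F_2$ retains the frequencies with $|k'|<t\max(|k|,K)$.

Suppose that $p+q$ is such a frequency, with $\nu(p)\nu(q)>0$ and $|p|\ge|q|$. Then $|p'+q'|\le2t|p|\le2\Lambda^{-10}|p'|$. So the angle between $p'$ and $-q'$ is at most $C\Lambda^{-10}$. For given $q$, these $p$ have $\nu$-mass at most $C\Lambda^{-10}b$. To see this, compare the sum with an integral, which is allowed since $tK\ge1$, and use rotations about $e$.

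Thus $EF_2^2\le C\Lambda^{-10}b^2$. By Lemma 1, w.h.p. $\sup_B|F_2|=o(b)$.

Put
$$U=\nabla'(\Delta')^{-1}\partial_eF_1,\qquad W=V+\frac{U-F_1e}{2\sigma_1}.$$
Then $U\perp e$, $\operatorname{div}W=\eta^e$ and $E|U|^2\le Cb^2/t^2$. By Lemma 1, w.h.p. on $B$,
$$|V|\le C\Lambda^{3/2},\qquad|F_1|\le C\Lambda^3,\qquad|U|/\sigma_1\le C\Lambda^{-6}.$$
Consequently
$$|\sigma_1e+W|^2=\sigma_1^2-F_1+|V|^2+o(1)=\sigma_1^2+E|V|^2+F_2+o(1),$$
and (2.2) applies. All frequencies of $W$ have length at least $tK$. So, by Lemma 1, $\Theta=\nabla\Delta^{-1}W$ is w.h.p. bounded on $B$ by $\Lambda^C/(tK)=o(N/K)$. □

**Lemma 3.** *W.h.p. there is $W=\operatorname{div}\Theta$ with $\operatorname{div}W=\zeta^e$, $|\Theta|=o(N/K)$ and $|\sigma_2e+W|\le\sigma_2+o(b/\sigma)$ on $B$.*

*Proof of Lemma 3.* If $d\ge4$, take $\Theta=(\Delta^{-1}\zeta^e)\,\mathrm{Id}$. Then $E|W|^2\le C\theta^{d-1}\Lambda$. Lemma 1 gives $|W|+K|\Theta|\le N^{-3/4}\Lambda^C$ on $B$, which is enough. From now on $d=3$.

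*Change of variables.* Let $A$ be the linear map that fixes $e^\perp$ and multiplies $e$ by $\theta$. Put $\zeta(x)=\zeta^e(Ax)$. Its frequencies $Ak$ satisfy $\theta|k|\le|Ak|\le2\theta|k|$, and a unit ball contains at most $C/\theta$ of them. Hence the spectral mass of $\zeta$ in the unit ball about any $p$ is at most $C/|p|$.

Let $\tilde B$ be the ball of radius $R/\theta$ containing $A^{-1}B$. Put $\tau=\theta\sigma_2\in[\Lambda^{18},\Lambda^{21}]$. We shall find $\tilde W=\operatorname{div}\tilde\Theta$ such that, on $\tilde B$,
$$\operatorname{div}\tilde W=\zeta,\qquad|\tilde\Theta|\le\frac{C\tau}{\theta K},\qquad|\tau e+\tilde W|^2\le\tau^2+\Lambda^{3/2}.\tag{4.2}$$
This suffices. Indeed, let $\Theta(x)=A\tilde\Theta(A^{-1}x)A$, so that $W(x)=A\tilde W(A^{-1}x)$. Then $\operatorname{div}W=\zeta^e$, and
$$|\sigma_2e+W|^2\le\sigma_2^2+2\tau\,e\cdot\tilde W+|\tilde W|^2\le\sigma_2^2+\Lambda^{3/2}.$$
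Finally $\Lambda^{3/2}/\sigma_2=\Lambda^{7/4}/\sigma=o(b/\sigma)$.

*Estimates on thin shells.* Let $K_j=\theta K\tau^{10j}$, $j\ge0$. Let $\zeta_j$ be twice the part of $\zeta$ with frequency lengths in $(K_j,K_{j+1}]$. At most $\Lambda$ of the $\zeta_j$ are nonzero.

For $a$ in a $\tau^{-3}$-net of the sphere, define a solution of $\operatorname{div}V_j^a=\zeta_j$ as follows. On frequencies making an angle at least $1/\tau$ with the line $\mathbb Ra$, apply the operator $\nabla'(\Delta')^{-1}$ of the plane $a^\perp$. On the others apply $\nabla\Delta^{-1}$. The spectral bound gives
$$E|V_j^a|^2+\tau^2E(a\cdot V_j^a)^2\le C\log^2\tau .$$
We have $V_j^a=\operatorname{div}\Theta_j^a$, where $\Theta_j^a$ is $(\Delta^{-1}\zeta_j)\,\mathrm{Id}$ plus the antisymmetric matrix with $(i,l)$ entry $\Delta^{-1}(\partial_l(V_j^a)_i-\partial_i(V_j^a)_l)$. By Lemma 1, w.h.p., for all $j$ and $a$,
$$|\Theta_j^a|\le\tau/K_j,\qquad|\nabla\Theta_j^a|\le\tau,\qquad|\nabla^2\Theta_j^a|\le\tau K_{j+1}\qquad\text{on }2\tilde B.\tag{4.3}$$

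Put $D_j=\max_a(|V_j^a|+\tau|a\cdot V_j^a|)$. We claim that w.h.p.
$$\sum_jD_j^2\le C\Lambda\log^3\tau\qquad\text{on }\tilde B.\tag{4.4}$$
Cover $\tilde B$ by $N^{O(1)}$ balls of radius $1/K'$. Let $D_j^*$ be the supremum of $D_j$ on one of them. Lemma 1 gives $E(D_j^*)^2\le C\log^3\tau$. The $D_j^*$ are $C\log\tau$-Lipschitz functions of disjoint sets of Gaussian variables. So $(\sum_j(D_j^*)^2)^{1/2}$ is also $C\log\tau$-Lipschitz. Gaussian concentration and a union bound give (4.4).

*Iteration.* We treat even and odd $j$ separately, starting in each case from the constant field $\tau e$. Suppose $Y_{j-2}$ is constructed. Take a standard smooth partition of unity $(\chi_Q)$ at scale $\tau^4/K_j$. Let $a_Q$ be the point of the net closest to the direction of $Y_{j-2}$ at some point of the support of $\chi_Q$. Put
$$\Theta_j=\sum_Q\chi_Q\Theta_j^{a_Q},\qquad Y_j=Y_{j-2}+\operatorname{div}\Theta_j .$$
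The symmetric part of $\Theta_j$ is $(\Delta^{-1}\zeta_j)\,\mathrm{Id}$. Hence $\operatorname{div}Y_j=\operatorname{div}Y_{j-2}+\zeta_j$.

By (4.3), $|\nabla Y_{j-2}|\le C\tau K_{j-1}$ on $2\tilde B$. So $Y_{j-2}$ oscillates by $O(\tau^{-5})$ on each support that meets $\tilde B$. At a point of $\tilde B$ where $y=|Y_{j-2}|\le2\tau$, it follows that
$$Y_j=\sum_Q\chi_Q\,\big(ya_Q+V_j^{a_Q}\big)+O(\tau^{-2}).$$
By convexity,
$$|Y_j|^2\le y^2+4D_j+D_j^2+O(1/\tau)\le y^2+2D_j^2+5.$$
By (4.4) and induction, $|Y_j|^2\le\tau^2+\Lambda^{3/2}$ on $\tilde B$ for all $j$. The average of the final even and odd fields is $\tau e+\operatorname{div}\tilde\Theta$, where $\tilde\Theta=\frac12\sum_j\Theta_j$. It satisfies (4.2). □

## 5. An Upper Bound (End of the Proof of Theorem 1)

Proposition 2 fails on some balls. There we need the sharp variance of a droplet. Put $\kappa=v_d/(2(d-1))$.

**Lemma 4.** *If $f$ has compact support in $B$, then $E(\int\eta f)^2\le(1+o(1))\,\kappa\,\|\nabla f\|_1^2$.*

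*Proof of Lemma 4.* The variance is at most $\sum_{k\ne0}|k|^{2-d}|\hat f(k)|^2$. By the coarea formula and Minkowski's inequality, we may take $f=\mathbb 1_A$. The periodic kernel with coefficients $|k|^{2-d}$ equals $(d-2)v_d|x|^{-2}+O(1)$ near $0$, and $R\to0$. By Riesz's rearrangement inequality and the isoperimetric inequality, the quantity
$$s(A)^{-2}\iint_{A\times A}(d-2)v_d|x-y|^{-2}\,dx\,dy$$
is largest for a ball. For a ball, Plancherel's formula and the Weber–Schafheitlin integral give the value
$$\frac1{|S^{d-1}|}\int_0^\infty t^{1-d}J_{d/2}(t)^2\,dt=\frac1{|S^{d-1}|\,(d-1)\,2^{d-1}\Gamma(d/2)^2}=\kappa.\qquad\square$$

For $d\ge4$ we have
$$\frac\gamma{2\kappa}=d+\frac2{d-3}>d,\tag{5.1}$$
and for $d=3$ this ratio tends to infinity.

**Proposition 3.** *Assume (4.1) and $\sigma^2\ge N/\Lambda^2+\gamma\log K$. Put $\lambda=\sigma+(1+\delta)b/(2\sigma)$. For large $n$, with probability at least $1-N^{-2}$, every field $Y$ on $\mathbb T^d$ with $|Y|\le\sigma$ and $|\nabla Y|\le N^{-3}/R$ satisfies*
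$$\|\operatorname{div}Y+\eta\|_*\le\lambda+N^{-2}.$$

*Proof of Proposition 3.* Let $X=\nabla\Delta^{-1}\eta$. Fix $e$, $B$, and a smooth function $0\le\chi\le1$ supported in $B$, with $|\nabla^i\chi|\le CR^{-i}$ for $i=1,2$. We first show that, outside an event of probability $CK^{-d}e^{-\sqrt N}$,
$$\int\chi\,(\sigma e+X)\cdot\nabla f\le\lambda\int\chi|\nabla f|+N^{-3}\int_B|\nabla f|\qquad\text{for all }f\in BV.\tag{5.2}$$
We use three events.

(i) $\sup_B|X|\le N^2$. By Lemma 1, this fails with probability at most $e^{-N^2}$.

(ii) $|\int\eta g|\le\sigma\|\nabla g\|_1$ for all $g$ with compact support in $B$. The supremum of the ratio has mean at most $E\sup_B|X|\le C\Lambda=o(\sigma)$. By Lemma 4, Gaussian concentration and (5.1), the failure probability is at most
$$\exp\big(-(1-o(1))\sigma^2/(2\kappa)\big)\le K^{-d}e^{-\sqrt N}.$$

(iii) $\eta=\eta_1+\eta_2$, where both terms have their frequencies in the block, $\eta_1$ satisfies the conclusion of Proposition 2, $\sup_B|\Delta^{-1}\eta_1|\le N/K$, and $\sum|k|^{d-2}|\hat\eta_2(k)|^2\le N^2$. The conditions on $\eta_1$ hold for $\eta$ itself with probability at least $1/2$. By Gaussian isoperimetry, (iii) fails with probability at most $e^{-N^2/2}$.

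By the coarea formula, it is enough to prove (5.2) for $f=\mathbb 1_A$. Let $p=\int_B|\nabla\mathbb 1_A|$.

*The case $p\le(RN^{-10})^{d-1}$.* By the relative isoperimetric inequality, one of $A\cap B$ and $B\setminus A$, say $E$, has volume at most $CRN^{-10}p$. So, for $g=\pm\chi\mathbb 1_E$, the measure $\chi\nabla\mathbb 1_A-\nabla g$ has total variation at most $CN^{-10}p$. By (ii),
$$\int(\sigma e+X)\cdot\nabla g=-\int\eta g\le\sigma\|\nabla g\|_1 .$$
With (i), this gives (5.2).

*The case $p>(RN^{-10})^{d-1}$.* Let $X_i=\nabla\Delta^{-1}\eta_i$, and let $W$ be the field that Proposition 2 provides for $\eta_1$. Then $|\sigma e+W|\le\lambda$ on $B$. Also $X_1-W=\operatorname{div}\Theta_1$ is divergence free, with $|\Theta_1|\le CN/K$. Let $\bar f$ be the mean of $f$ on $B$. Two integrations by parts and the Poincaré inequality give
$$\Big|\int\chi(X_1-W)\cdot\nabla f\Big|=\Big|\int(f-\bar f)\nabla\chi\cdot\operatorname{div}\Theta_1\Big|\le\frac{CN}{KR}\,p .$$
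Moreover $\|\eta_2\|_2\le NK^{1-d/2}$ and $\|X_2\|_2\le NK^{-d/2}$. Since $KR=N^{50d}$,
$$\Big|\int\chi X_2\cdot\nabla f\Big|\le\int_B|\operatorname{div}(\chi X_2)|\le CN(KR)^{1-d/2}R^{d-1}\le N^{-4}p .$$
This proves (5.2).

Now take a partition of unity of $\mathbb T^d$ made of at most $K^d$ such functions $\chi$, whose balls have bounded overlap. With probability at least $1-N^{-2}$, (5.2) holds for all of them and for all $e$ in an $N^{-4}$-net. By convexity, it then holds with any vector of length at most $\sigma$ in place of $\sigma e$, and with $CN^{-3}$ in place of $N^{-3}$. On each ball, use the value of $Y$ at the centre. Summing over the balls,
$$\int(Y+X)\cdot\nabla f\le(\lambda+CN^{-3})\|\nabla f\|_1.\qquad\square$$

*End of the proof of Theorem 1.* Fix $i_0\in\{1,\dots,m\}$ and put $K_j=G^{i_0+jm}$. Let $J$ be the first index with $K_J>n$. For $0\le j<J$, let $\eta_j$ be the block $(K_j,K_{j+1}/G]$. Put
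$$g_j=\sum_{i<j}\eta_i,\qquad\sigma_j^2=N/\Lambda^2+(1+2\delta)\gamma\log K_j .$$
W.h.p. Proposition 3 applies to every pair $(\eta_j,\sigma_j)$. On this event we show by induction that $\|g_j\|_*\le\sigma_j$.

Take a field bounded by $\sigma_j$ with divergence $g_j$. Convolve it with a smooth probability density $w$ at scale $\ell=N^5G^{1/2}/K_j$. The result $Y$ satisfies the hypotheses of Proposition 3, and $\operatorname{div}Y=w*g_j$. The frequencies of $g_j$ are at most $K_j/G$. Bernstein's inequality for trigonometric polynomials, valid for any translation invariant norm, gives
$$\|g_j-w*g_j\|_*\le C\ell\,(K_j/G)\,\sigma_j\le N^{-2}.$$
Hence
$$\|g_{j+1}\|_*\le\sigma_j+(1+\delta)\frac b{2\sigma_j}+2N^{-2}\le\sigma_{j+1}.$$

It remains to fill the gaps between blocks. Let $Z^{(i_0)}$ be $Z_n$ without the layers $G^i<|k|\le G^{i+1}$ for which $i\equiv i_0-1\pmod m$. It is the sum of two terms.

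* The first is the part of $g_J$ with $|k|\le n$. By Lévy's inequality, its norm exceeds $\sigma_J$ with probability at most $2\Pr(\|g_J\|_*>\sigma_J)=o(1)$.
* The second has frequencies at most $G^m$. Its norm is w.h.p. $O(\Lambda)$, by Lemma 1 applied to its image under $\nabla\Delta^{-1}$.

Since $\sum_{i_0}Z^{(i_0)}=(m-1)Z_n$, we get w.h.p.
$$\|Z_n\|_*\le\frac m{m-1}\sqrt{(1+3\delta)\gamma N}.$$
As $m$ and $\delta$ are arbitrary, this and Proposition 1 prove convergence in probability.

Finally, the Sobolev inequalities give
$$E\Big(\int Z_nf\Big)^2\le C\big\|f-P(f)\big\|_{d/(d-1)}^2\le C\|\nabla f\|_1^2 .$$
By Gaussian concentration, $\|Z_n\|_*$ has bounded variance. Convergence in mean follows. □

# B. Dependent Observations

In this part $d\in\{3,4\}$, and $(x_t)$ has generator $-(-\Delta)^{(d-2)/2}$. By translation invariance we may take $x_0$ uniform. We put
$$n=\sqrt T\,(\log T)^{-12},\qquad\varepsilon_T=\sqrt{2\gamma N/T}.$$
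We have $N\sim\frac12\log T$, and $\gamma=1/(4\pi^2)$ when $d=4$. So Theorem 2 asserts that $\rho(P_T,P)/\varepsilon_T\to1$ in probability.

## 6. Approximation by the Gaussian Field

Let $\Pi$ be the projection on the frequencies $0<|k|\le n$. The next lemma plays the part that the Komlós–Major–Tusnády theorem plays for independent observations. It completes a martingale with nearly deterministic bracket to a Gaussian vector. This is a known device; see for example Eldan, Mikulincer and Zhai (2020).

**Lemma 5.** *One can couple $P_T$ and $Z_n$ so that $\|\sqrt{T/2}\;\Pi P_T-Z_n\|_*\to0$ in probability.*

*Proof of Lemma 5.* We represent the process as $x_t=\mathbf B_{\tau_t}$, where $\mathbf B$ is a Brownian motion with generator $\Delta$ on a four-dimensional space $\Omega$. We also associate a function $u$ on $\Omega$ with each $\phi$ in the range of $\Pi$.

* If $d=4$, take $\Omega=\mathbb T^4$, $\tau_t=t$ and $u=(-\Delta)^{-1}\phi$.
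* If $d=3$, take $\Omega=\mathbb T^3\times[0,\infty)$, with $\mathbf B$ reflected and started on the boundary. Let $\tau$ be the inverse of the boundary term in Skorokhod's equation. Then $Ee^{-\lambda\tau_t}=e^{-t\sqrt\lambda}$, so $\mathbf B_{\tau_t}$ is the Cauchy process. Take $u(x,y)=\sum\hat\phi(k)|k|^{-1}e^{ik\cdot x-|k|y}$.

In both cases $\int_\Omega|\nabla u|^2=E(\int Z_n\phi)^2$. The measure $\pi_T=T^{-1}\int_0^{\tau_T}\delta_{\mathbf B_s}ds$ has Lebesgue measure as its mean. Itô's formula gives
$$\sqrt{T/2}\;P_T(\phi)=M(\phi)+\frac{u(x_0)-u(x_T)}{\sqrt{2T}},$$
where $M(\phi)$ is the terminal value of a continuous local martingale with bracket $\pi_T(|\nabla u|^2)$. As a linear form in $\phi$, the last term has Fourier coefficients $O(|k|^{2-d}/\sqrt T)$. Its norm $\|\cdot\|_*$ is thus $O(n/\sqrt T)=o(1)$.

*Control of the bracket.* Divide $\Omega$ into cubes $Q$ of side $\ell\asymp N^7/\sqrt T$. When $d=3$, keep only those below height $N^2$. We claim that w.h.p.
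$$\big|\pi_T(Q)-|Q|\big|\le N^{-5}|Q|\qquad\text{for all }Q.\tag{6.1}$$

From any starting point, the mean time spent in $Q$ before $\tau_2$ is at most $C\ell^2$. Indeed, the times $s\le1$ contribute $C\ell^2$, by the heat kernel bound $Cs^{-2}$. Later times contribute at most $CN^2\ell^4$. When $d=3$, this is because the horizontal coordinate then has a bounded density and is independent of the height, while the height spends mean time $O(N^2\ell)$ in the relevant interval.

Cut $[0,T]$ into equal intervals, of length between $1$ and $2$. Let $\vartheta_i$ be the time spent by $\mathbf B$ in $Q$ between the images under $\tau$ of the ends of the $i$-th interval. Kac's moment formula gives $E\vartheta_i^p\le p!\,(C\ell^2)^{p-1}E\vartheta_i$. The transition density of $x_t$ is $1+O(e^{-t})$ for $t\ge1$. So within each residue class modulo $\lceil N^2\rceil$, the $\vartheta_i$ are i.i.d. up to an error $CTe^{-cN^2}$ in total variation. By Bernstein's inequality for independent variables, a relative deviation $N^{-5}$ in one class has probability at most
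$$2\exp(-cN^{-10}\,T\ell^2/N^2)\le2e^{-c'N^2}.$$
This proves (6.1).

Let $F=|\nabla u|^2$. Leibniz's rule and the Cauchy–Schwarz inequality give $\int|\nabla^iF|\le C_in^i\int F$. The Sobolev and Poincaré inequalities on each cube then give
$$\sum_Q|Q|\operatorname{osc}_QF\le C\sum_{i=1}^5\ell^i\int|\nabla^iF|\le CN^{-5}\int F .$$
When $d=3$, the region not covered by the cubes is negligible. Indeed $F\le n^Ce^{-y}\int F$ at height $y$, and w.h.p. $\tau_T\le T^3$. Put $\epsilon=N^{-4}$. We conclude that w.h.p., simultaneously for all $\phi$,
$$(1-\epsilon)\int F\le\pi_T(F)\le(1+\epsilon/2)\int F.\tag{6.2}$$

*Completion.* Use coordinates in which $Z_n$ has identity covariance. Stop the vector martingale when the largest eigenvalue of its bracket reaches $1+\epsilon$, or else at time $\tau_T$. Call $M_1$ its stopped value and $\Sigma$ its stopped bracket. Conditionally on the path, let $M_2$ be centred Gaussian with covariance $(1+\epsilon)\mathrm{Id}-\Sigma$.

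For every vector $a$ we have $E\exp(i\,a\cdot M_1+\frac12a\cdot\Sigma a)=1$. So $(M_1+M_2)/\sqrt{1+\epsilon}$ is standard Gaussian, and we take it as $Z_n$.

On (6.2), $M_1=M$ and the covariance of $M_2$ is at most $2\epsilon\,\mathrm{Id}$. Then $\nabla\Delta^{-1}M_2$ is conditionally a Gaussian trigonometric polynomial of degree at most $n$, with pointwise variance $O(\epsilon N)$. Its supremum has conditional mean $O(\sqrt\epsilon N)=o(1)$. Also $\epsilon\|Z_n\|_*\to0$ in probability. □

## 7. A Lower Bound for the Prokhorov Distance

Suppose that $\rho(P_T,P)<r$, where $r=(1-\delta)\varepsilon_T$. By Strassen's (1965) theorem, some coupling of $P$ and $P_T$ moves all but a mass $r$ by at most $r$. Carry out these short moves along segments. This gives $P_T-P=\operatorname{div}Y+\beta$, where $\beta$ has total variation at most $2r$.

Let $w$ be the kernel of $H_{1/n}$. Since one marginal of the coupling is $P$,
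$$\|H_{1/n}Y\|_\infty\le r\int\sup_{|z|\le r}w(y+z)\,dy\le r(1+Cnr)=(1+o(1))\,r .$$
Multiply $Y$ and $\beta$ by $\sqrt{T/2}$. Then correct $Y$ by the field of norm $o(1)$ given by Lemma 5 and (2.1). W.h.p. Proposition 1 applies, and it yields $(1-\delta)^2+o(1)\ge1-3/m$. This is false for large $m$. Hence w.h.p. $\rho(P_T,P)\ge(1-\delta)\varepsilon_T$.

## 8. The Smallest Scales

From now on $r=(1+\delta)\varepsilon_T$. Choose $\ell_0\in[\delta r/2,\delta r]$ with $1/\ell_0$ an integer. The closed cubes of the grid of mesh $\ell_0$ are called *cells*. Put $\ell_j=2^j\ell_0$ and $R=\lceil N^{60}\rceil\ell_0$. We only use the $O(\Lambda)$ indices $j\ge0$ with $\ell_j\le R$.

Fix a smooth radial probability density supported in the unit ball. Let $w_j$ be its dilation to radius $\ell_j$, and put
$$g_j=w_j*P_T,\qquad\mu=g_0\,dx .$$

Let $\mathcal E(u)=\sum|k|^{d-2}|\hat u(k)|^2$, and let $\mathcal U_I=\{u\ge0:\ \|u\|_2=1,\ \mathcal E(u)\le I\}$. For continuous $\phi$ and $I>0$, we have the deviation inequality (see Wu (2000))
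$$\Pr\Big(P_T(\phi)>\sup_{u\in\mathcal U_I}\int\phi u^2\Big)\le e^{-TI}.\tag{8.1}$$
To obtain this form, note that the supremum is concave in $I$, and let $a$ be a supergradient. If $a=0$, the supremum is $\max\phi$. If $a>0$, apply Markov's inequality and the Feynman–Kac bound
$$Ee^{TP_T(\phi)/a}\le\exp\Big(T\sup_{\|u\|_2=1}\Big\{\frac1a\int\phi u^2-\mathcal E(u)\Big\}\Big).$$

For $I\le1$ and $u\in\mathcal U_I$, the Sobolev inequality gives
$$\|u-1\|_d\le C\sqrt I.\tag{8.2}$$
Recall that $\log T/T\le Cr^2$. By (8.1), (8.2) and Hölder's inequality, for any fixed $L$,
$$|P_T(\phi)-P(\phi)|\le C_L\big(r\|\phi\|_{d/(d-1)}+r^2\|\phi\|_{d/(d-2)}\big)\tag{8.3}$$
outside an event of probability $2T^{-L}$.

**Lemma 6.** *W.h.p., for all $j$,*
$$\|g_j-1\|_\infty\le Cr/\ell_j,\qquad\|\nabla g_j\|_\infty\le Cr/\ell_j^2.\tag{8.4}$$
*Moreover, w.h.p., for all $j$ and every union of cells $E$ whose boundary is covered by $M$ cubes of side $10R$,*
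$$\Big|\int_E(g_0-g_j)\Big|\le Cr\Lambda^{-1}s(E)+CM\Lambda^8r\,\ell_j^{d-1}.\tag{8.5}$$

*Proof of Lemma 6.* We have $w_i-w_{i+1}=\operatorname{div}\Psi_i$, where $\Psi_i=\ell_i^{1-d}\Psi(\cdot/\ell_i)$, and $\Psi$ is a smooth odd vector field supported in the ball of radius $2$. Put $X_i=\Psi_i*P_T$. Applying (8.3) on a grid of polynomial size in $T$ gives (8.4), as well as $|X_i|+\ell_i|\nabla X_i|\le Cr$.

Let $q=\lceil\Lambda^8\rceil$. Take points $z_1,\dots,z_q$, at mutual distances between $4\ell_i$ and $CR$, in a grid of mesh about $\ell_0/N$. Apply (8.3) to each component of $\sum_l\pm\Psi_i(z_l-\cdot)$. The supports are disjoint, and there are $T^{O(1)}$ choices of points and signs. So w.h.p., for all choices,
$$\sum_l|X_i(z_l)|\le Crq^{1-1/d}\le Cqr\Lambda^{-2}.$$
Hence, in any cube of side $10R$, the set $\{|X_i|>C'r\Lambda^{-2}\}$ cannot contain $q$ points at mutual distances at least $5\ell_i$. It is therefore covered there by $q$ balls of radius $5\ell_i$.

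Let $\chi$ be a Lipschitz cutoff at scale $\ell_i$, equal to $1$ on the $Mq$ balls so obtained. Write $X_i=(1-\chi)X_i+\chi X_i$. Use the divergence theorem for the first term, and the bound $|\operatorname{div}(\chi X_i)|\le Cr/\ell_i$ for the second. This gives
$$\Big|\int_E(g_i-g_{i+1})\Big|\le Cr\Lambda^{-2}s(E)+CMq\,r\,\ell_i^{d-1}.$$
Sum over $i<j$. □

Let $v(a)$ be the volume of a ball of radius $a$, with $v(a)=0$ for $a\le0$. Put $I=\frac34\log T/T$ if $d=4$, and $I=2\log T/T$ if $d=3$.

**Lemma 7.** *Let $T$ be large and $u\in\mathcal U_I$. If $D$ lies in a cube of side $10R$ and $|D|=v(a)$, then*
$$v(a-0.9r)\le\int_Du^2\le v(a+0.9r).$$

*Proof of Lemma 7.* If $d=3$, Hölder's inequality and (8.2) give $\|u-1\|_{L^2(D)}\le|D|^{1/2}a_0/a$, with $a_0=C\sqrt I=o(r)$. So $\int_Du^2$ lies between $|D|(1-a_0/a)_+^2$ and $|D|(1+a_0/a)^2$. The result follows.

If $d=4$, take a logarithmic cutoff $\chi$, equal to $1$ on the cube and supported in a fixed chart, with $\|\nabla\chi\|_4=o(1)$. View $f=\chi|u-1|$ as a function on $\mathbb R^4$. By (8.2), $\int|\nabla f|^2\le(1+o(1))I$. The Pólya–Szegő inequality gives the same bound for its symmetric decreasing rearrangement $f^*$. The Cauchy–Schwarz inequality along rays then gives
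$$f^*(x)\le\frac{a_0}{|x|},\qquad a_0=(1+o(1))\frac{\sqrt I}{2\pi}=\Big(\frac{\sqrt3}2+o(1)\Big)\varepsilon_T<0.9r .$$
Therefore
$$v(a-a_0)\le2\pi^2\!\int_0^a(t-a_0)_+^2\,t\,dt\le\int_Du^2\le2\pi^2\!\int_0^a(t+a_0)^2\,t\,dt\le v(a+a_0).\qquad\square$$

For each cell $c$ and each $j$, fix a grid of mesh $\ell_j\Lambda^{-6}$ in the cube of side $10R$ concentric with $c$. Call $c$ *good* if, for every $j$ and every union $D$ of at most $\Lambda^{50}$ cubes of this grid,
$$v(a-0.9r)\le\int_Dg_j\le v(a+0.9r),\qquad\text{where }|D|=v(a).$$
Otherwise call $c$ *bad*. There are $\exp(O(\Lambda^{51}))=T^{o(1)}$ such sets $D$. Apply (8.1) to $\pm w_j*\mathbb 1_D$, and Lemma 7 to the translates of $D$. This gives
$$\Pr(c\text{ is bad})\le T^{o(1)}e^{-TI}.\tag{8.6}$$

**Lemma 8.** *Assume the conclusions of Lemma 6. Let $E$ be a union of cells, contained in the cube of side $3R$ concentric with a good cell, and let $|E|=v(a)$. Then*
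$$v(a-0.9r)-o(r)\,s(E)\le\mu(E)\le v(a+0.9r)+o(r)\,s(E).$$

*Proof of Lemma 8.* Let $j$ be the last index with $\ell_j\le a\Lambda^{-5}$, or $j=0$ if there is none. In both cases $a\le2\Lambda^5\ell_j$. Since $s(E)\ge ca^{d-1}$, (8.5) shows that replacing $g_0$ by $g_j$ changes the integral over $E$ by $o(r)s(E)$.

Next replace $g_j$ by its averages on the cubes of side $\ell_j\Lambda^{-6}$. By (8.4), the change is at most $Ca^dr\Lambda^{-6}/\ell_j=o(r)s(E)$.

The resulting integral is $\int g_jf$, where $f$ is obtained by averaging $\mathbb 1_E$ on the same cubes. The values of $f$ on these cubes lie in $[0,1]$ and sum to at most $C\Lambda^{44}$. So $f$ is a convex combination of indicators of sets $D$ as in the definition of a good cell. As functions of $v(a)$, the quantity $v(a-0.9r)$ is convex and $v(a+0.9r)$ is concave. Jensen's inequality concludes. □

## 9. An Upper Bound for the Prokhorov Distance (End of the Proof of Theorem 2)

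Choose $J$ with $N/n\le\ell_J<2N/n$, so that $\ell_J/\ell_0\le CN^{13}$. We first check that w.h.p.
$$\|g_J-1\|_\infty=o(1),\qquad\|g_J-1\|_*\le(1+\delta/2)\,\varepsilon_T.\tag{9.1}$$
The first bound follows from (8.4). For the second, let $\omega$ be a probability density with frequencies at most $n$ and first absolute moment $O(1/n)$. Then
$$\|\omega*g_J-1\|_*\le\|\Pi P_T\|_*,\qquad\|g_J-\omega*g_J\|_*\le\frac Cn\|g_J-1\|_\infty\le\frac{Cr}N .$$
Now use Lemma 5 and Theorem 1.

We work on the event where (9.1) and the conclusions of Lemma 6 hold, and where at most $T^{-2/3}\ell_0^{-d}$ cells are bad. By (8.6), this event has probability tending to one.

Call two unions of cells $A,A'$ a *separated pair* if their distance is at least $r$. Either set may be empty. The remaining cells form the *shell* $S$. The *deficit* of the pair is
$$|A|+\mu(A')-1=\mu(A')-|A'|-|S|.$$

It suffices to show that every deficit is at most $r$. Indeed, given a Borel set $F$, let $A$ consist of the cells that meet $F$, and $A'$ of the cells at distance at least $r$ from $A$. The complement of $A'$ lies in $F^{r+4\ell_0}$. Hence
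$$P(F)\le\mu(F^{r+4\ell_0})+r\le P_T(F^{r+5\ell_0})+r,$$
and so $\rho(P_T,P)\le(1+5\delta)(1+\delta)\varepsilon_T$.

*Removing droplets.* Suppose that a shell cell $c$ has fewer than $R/\ell_0$ shell cells within sup-distance $R$ of it, counting $c$ itself and measuring between centres. Then one of the $R/\ell_0$ cubical layers of cells around $c$ contains no shell cell. Being connected, this layer lies entirely in $A$ or entirely in $A'$. Let $Q$ be the cube that it encloses. Assign all cells of $Q$ to the same set as the layer.

The new pair is separated, because any segment from outside $Q$ into $Q$ meets the layer. The shell loses $c$ and gains nothing. We claim that the deficit does not decrease if $c$ is good. Below, intersections and differences are taken cell by cell, and $\Sigma=|S\cap Q|$.

* Suppose the layer lies in $A'$. Put $E=Q\setminus A'$ and $|E|=v(a)$. The deficit decreases by $|E|-\mu(E)-\Sigma$. This is not positive if $A\cap Q$ is empty. Otherwise $(A\cap Q)^r\subset E$, and the Brunn–Minkowski inequality gives $a\ge r$ and $\Sigma\ge v(a)-v(a-r)$. It follows that $v(a)-v(a-0.9r)\le(1-c_0)\Sigma$, with an absolute constant $c_0>0$.
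* Suppose the layer lies in $A$. Put $E=A'\cap Q$ and $|E|=v(a)$. The deficit decreases by $\mu(E)-|E|-\Sigma$. This is negative if $E$ is empty. Otherwise $E^r\subset Q\setminus A$, so $\Sigma\ge v(a+r)-v(a)$. It follows that $v(a+0.9r)-v(a)\le0.9\,\Sigma$.

In both cases every boundary face of $E$ is a face of a cell of $S\cap Q$. Thus $r\,s(E)\le C\Sigma$, and Lemma 8 proves the claim.

If $c$ is bad, the deficit decreases by at most $CR^d$, since $g_0\le C$. Each cell serves as $c$ at most once. Repeat the operation as long as possible. The total decrease is at most $C(R/\ell_0)^dT^{-2/3}\le r$. It remains to show that the final pair has deficit at most $0$.

*The final pair.* We may assume that $A'$ is not empty. Every shell cell now has at least $R/\ell_0$ shell cells within sup-distance $R$. Consider a maximal family of shell cells at mutual sup-distances at least $3R$. It shows that $S$ is covered by
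$$M\le\frac{|S|}{R\,\ell_0^{d-1}}$$
cubes of side $10R$. Also $\partial A'\subset S$ and $s(A')\le C|S|/\ell_0$. By (8.5),
$$\Big|\int_{A'}(g_0-g_J)\Big|\le C\Lambda^{-1}|S|+C\Lambda^8\,\frac rR\Big(\frac{\ell_J}{\ell_0}\Big)^{d-1}|S|=o(|S|).$$

Let $f=(1-\operatorname{dist}(\cdot,A')/r)_+$. It differs from $\mathbb 1_{A'}$ only on $S$, and $\|\nabla f\|_1\le|S|/r$. By (9.1),
$$\int_{A'}(g_J-1)\le\int f\,(g_J-1)+o(|S|)\le\Big(\frac{1+\delta/2}{1+\delta}+o(1)\Big)|S|.$$
Hence $\mu(A')-|A'|\le|S|$, as required. Since $\delta$ is arbitrary, this and Section 7 prove Theorem 2. □

*Comment.* For $d=3$ there are $O(T^{3/2})$ cells, so by (8.6) w.h.p. none is bad. All deficits are then at most $0$, and Strassen's theorem gives $W_\infty(P_T,P)\le r+5\ell_0$. Since $\rho\le W_\infty$, Theorem 2(b) also holds for the $\infty$-Wasserstein distance.
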